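# The price of time inconsistency in mean-field stopping: A sharp finite-population rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner with a non-exponential discount function computes a stopping policy from a mean-field model and applies it to $N$ agents. We determine how close to an equilibrium such a policy can be. As in Yu and Yuan (2023), the state space is compact, the reward is Lipschitz, and the mean-field transition law is Lipschitz in total variation. Let $M_n$ be the worst-case expected Wasserstein error of $n$ samples. For every summable non-exponential discount function, the best guarantee, uniform over such models and over all measurable individual dynamics with the given mean-field limit, has exact order $\min_n(M_n+n/N)$. This is $N^{-1/3}$ on a finite set or an interval, and $N^{-1/(d+1)}$ on $[0,1]^d$ for $d\ge3$. Exponential discounting allows $O(M_N)$. The lower bound $N^{-1/3}$ already holds with two states and Lipschitz individual dynamics. A Gibbs policy smoothed by subsampling attains the optimal order. For non-exponential discount functions of order $O(k^{-2})$, the regularized equilibrium of Yu and Yuan has exact worst-case order $\sqrt{M_N}$ at its best temperature, and is therefore suboptimal on finite sets and cubes.

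**Keywords:** mean-field stopping, time inconsistency, approximate equilibrium, minimax lower bound, subsampling, Wright–Fisher chain

## 1 Introduction

A manager deciding when to close a large project, or an investor holding an American option on an index, stops a whole system on the basis of its aggregate state. A common approach is to solve the mean-field limit and use the resulting policy in the finite system. The planner then needs a model for the aggregate only. Many individual dynamics share one mean-field limit, and she need not know which of them is in force.

Under exponential discounting, a self who is indifferent between stopping and continuing leaves all earlier selves indifferent too. Under any other discount function, earlier selves can care how a tie is broken. Their payoffs then jump at the boundary of the stopping region, and sampling noise across this boundary matters. This paper determines how much it matters.

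### 1.1 Literature Review

The treatment of time inconsistency as a game between successive selves goes back to Strotz (1955). Huang and Zhou (2019) study discrete-time stopping under decreasing impatience. Bayraktar, Wang and Zhou (2023) show that the optimal equilibrium value can be discontinuous in the data.

The closest work is Yu and Yuan (2023), cited below as [YY]. They treat centralized mean-field stopping with a general discount function, using entropy regularization with a temperature $\lambda$. Their Theorem 4.5 states that a regularized equilibrium is an $\varepsilon$-equilibrium for $N$ agents when $\lambda$ is small and $N$ is large. Their Remark 9 quantifies this when $\sum_k k^2\delta(k)<\infty$, and the population it requires is at least exponential in $1/\varepsilon$. Bayraktar and Wang (2025) establish finite-population approximations for time-inconsistent mean-field games. Further existence results by vanishing entropy appear in Wang et al. (2026) and Bayraktar et al. (2026). We know of no earlier lower bound or polynomial rate for the problem of [YY].

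More is known for time-consistent problems. Motte and Pham (2023) obtain a rate $M_N^\gamma$, with $\gamma\le1$, for mean-field Markov decision processes. Daudin, Delarue and Jackson (2024) obtain nearly optimal rates in continuous time by regularizing functions of measures.

We borrow several ideas from elsewhere. Smoothing a threshold rule by resampling is the mechanism of bagging; see Bühlmann and Yu (2002). Anand and Qu (2024) subsample agents to reduce the cost of learning. Our Lemma 5.1 is a Wasserstein relative of the finite de Finetti bounds of Diaconis and Freedman (1980). The lower bounds use the two-point method of minimax statistics. One of them iterates the bootstrap, as is done for bias correction in Jiao and Han (2020), and uses the genealogy studied by Kingman (1982).

### 1.2 Our Contributions

We measure a policy by the largest gain from a one-step deviation in the $N$-agent system. The policy may depend on the mean-field model and on $N$, but not on the individual dynamics. For summable non-exponential discount functions, we prove that the optimal worst-case gain has order

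$$\rho_N=\min_{n\ge1}\Big(M_n+\frac nN\Big)$$

on every compact state space with at least two points. Suppose that $n(\varepsilon)$ samples estimate a distribution to accuracy $\varepsilon$. Then, up to constants in the accuracy, the planner needs $n(\varepsilon)/\varepsilon$ agents. Under exponential discounting $n(\varepsilon)$ agents suffice.

We also find the exact worst-case performance of the policy of [YY]. The table compares the rates. Its last two columns are sharp for every non-exponential $\delta$ with $\delta(k)=O(k^{-2})$.

| State space | Exponential discount (upper bound) | Best mean-field policy | Policy of [YY], best $\lambda$ |
|---|---|---|---|
| finite, or $[0,1]$ | $N^{-1/2}$ | $N^{-1/3}$ | $N^{-1/4}$ |
| $[0,1]^2$ | $(\log N/N)^{1/2}$ | $(\log N/N)^{1/3}$ | $(\log N/N)^{1/4}$ |
| $[0,1]^d$, $d\ge3$ | $N^{-1/d}$ | $N^{-1/(d+1)}$ | $N^{-1/(2d)}$ |

The lower bounds in the first row and in the last column hold under all the standing assumptions of [YY], and for their weaker, averaged notion of equilibrium. The other two use individual dynamics that are only measurable, and require the equilibrium condition at every state.

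Section 2 sets up the problem and Section 3 states the results. Section 4 constructs the examples that give the lower bounds. Section 5 proves the upper bounds.

## 2 Problem Formulation

### 2.1 Notations

Let $(S,\mathsf d)$ be a compact metric space with at least two points, scaled to have diameter one. Write $\mathcal P$ for its probability measures, $[x]$ for the Dirac mass at $x$, and $\mathcal P_N$ for the empirical measures of $N$ points. The Kantorovich–Rubinstein norm is $\|\cdot\|$, so $\|\mu-\nu\|$ is the 1-Wasserstein distance.

Fix $s_0,s_1\in S$ at distance one, and set

$$\ell(x)=\mathsf d(x,s_0),\qquad \bar\mu=\int\ell\,d\mu,\qquad \pi_p=(1-p)[s_0]+p[s_1].$$

Let $\hat\nu_n$ be the empirical measure of $n$ independent samples from $\nu$. Put

$$M_n(\nu)=\mathbb E\|\hat\nu_n-\nu\|,\qquad M_n=\sup_\nu M_n(\nu),\qquad B_ng(\nu)=\mathbb E\,g(\hat\nu_n).$$

Compactness gives $M_n\to0$. Jensen's inequality shows that $M_n$ is nonincreasing and $nM_n$ is nondecreasing. Khintchine's inequality for $\pi_{1/2}$ gives $M_n\ge1/(3\sqrt n)$. Hence

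$$\max\{M_N,\,cN^{-1/3}\}\le\rho_N\le C\sqrt{M_N},\tag{2.1}$$

where the upper bound follows by taking $n=\lceil N\sqrt{M_N}\rceil$.

On finite sets and on $[0,1]$, $M_n\asymp n^{-1/2}$. On $[0,1]^2$, $M_n\asymp(\log n/n)^{1/2}$. On $[0,1]^d$ with $d\ge3$, $M_n\asymp n^{-1/d}$. The uniform law attains these orders. See Ajtai, Komlós and Tusnády (1984), Fournier and Guillin (2015), and Bobkov and Ledoux (2021).

Throughout, $\sigma(t)=1/(1+e^{-t})$. Positive constants $c,C$ may depend on $S$, on the discount function and on the constant $L$ below, but not on $N$, $\lambda$ or the policy. We use the bounded differences, Efron–Stein and Paley–Zygmund inequalities as in Boucheron, Lugosi and Massart (2013).

### 2.2 The Mean-field Problem and Its Realizations

A discount function is a nonincreasing $\delta:\{0,1,\dots\}\to[0,1]$ with $\delta(0)=1$. It is *exponential* if $\delta(k)=\delta(1)^k$ for all $k$.

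A *mean-field model* consists of a common noise $Z$, a Borel map $T_0(\mu,z)\in\mathcal P$, and a reward $r:\mathcal P\to\mathbb R$. Until it is stopped, the population follows $\mu_{k+1}=T_0(\mu_k,Z_{k+1})$, with independent copies of $Z$. Let $P$ be the transition kernel of this chain.

A *policy* is a Borel function $\phi:\mathcal P\to[0,1]$, the probability of stopping. With $\Pi_k=\prod_{j=1}^k(1-\phi(\mu_j))$, define

$$W_k(\mu)=\mathbb E^\mu\sum_{j\ge1}\delta(k+j)\,r(\mu_j)\phi(\mu_j)\Pi_{j-1},\qquad V_k=\delta(k)r\phi+(1-\phi)W_k.\tag{2.2}$$

Then $W_k=PV_{k+1}$. The function $F^\phi:=W_0$ is the value of continuing.

**Definition 2.1.** A *realization* of the model is a Borel kernel $Q(x,\mu,z)\in\mathcal P$ such that

$$\int Q(x,\mu,z)\,\mu(dx)=T_0(\mu,z)\qquad\text{for all }\mu,z.$$

The *canonical* realization is $Q(x,\mu,z)=T_0(\mu,z)$. A realization is *$L$-Lipschitz* if it is the law of $T^r(x,\mu,Z',z)$, for an idiosyncratic noise $Z'$ and a map $T^r$ with

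$$\mathbb E\,\mathsf d\big(T^r(x,\mu,Z',z),T^r(x',\mu',Z',z)\big)\le L\big(\mathsf d(x,x')+\|\mu-\mu'\|\big).$$

The last condition is Assumption 5 of [YY] on the dynamics. For the individual reward one may take $f(x,\mu)=r(\mu)$.

In the $N$-agent system, agents at $x_1,\dots,x_N$ with empirical measure $\mu$ move independently with laws $Q(x_i,\mu,z)$, given the common noise $z$. The empirical measure is a Markov chain on $\mathcal P_N$, with kernel $P_N$. Using this chain in (2.2) defines $W^N_k$ and $F^\phi_Q:=W_0^N$.

### 2.3 Approximate and Regularized Equilibria

Stopping at once gains $(1-\phi)(r-F^\phi_Q)$ over following $\phi$. Continuing for one step gains $\phi(F^\phi_Q-r)$.

**Definition 2.2.** The *gap* and the *averaged gap* of $\phi$ are

$$\Gamma_N(\phi,Q)=\sup_{\mathcal P_N}\max\big\{(1-\phi)(r-F^\phi_Q),\ \phi(F^\phi_Q-r)\big\},$$

$$\bar\Gamma_N(\phi,Q)=\sup_{\nu\in\mathcal P}\max\big\{\mathbb E[(1-\phi)(r-F^\phi_Q)](\hat\nu_N),\ \mathbb E[\phi(F^\phi_Q-r)](\hat\nu_N)\big\}.$$

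The mean-field gap $\Gamma_\infty(\phi)$ is defined like $\Gamma_N$, with $\mathcal P$ and $F^\phi$.

Clearly $\bar\Gamma_N\le\Gamma_N$. An $\varepsilon$-equilibrium in Definition 4.4 of [YY] is a policy with $\bar\Gamma_N\le\varepsilon$.

By Proposition 3.1 of [YY], a *regularized equilibrium* with temperature $\lambda$ is a solution of

$$\phi_\lambda=\sigma\Big(\frac{r-F_\lambda}\lambda\Big),\qquad F_\lambda(\mu)=\mathbb E^\mu\sum_{k\ge1}\frac{\delta(k)}{(1+\lambda)^{k^2}}\big[r\phi_\lambda+\lambda\mathcal E(\phi_\lambda)\big](\mu_k)\,\Pi_{k-1}.$$

Here $\mathcal E$ is the binary entropy and $\Pi_k$ is formed with $\phi_\lambda$. We compare it with the following policy.

**Definition 2.3.** For $n\ge1$ and $0<\lambda\le1$, a *subsampled equilibrium* is a solution of

$$\phi=\lambda+(1-\lambda)\,\sigma\Big(\frac{B_n(r-F^\phi)}\lambda\Big).$$

Thus the planner averages the advantage of stopping over polls of $n$ agents before applying the Gibbs rule. Both policies are determined by the mean-field model alone.

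### 2.4 Standing Assumptions

**Assumption 1.** The reward $r$ is $L$-Lipschitz and $|r|\le L$.

**Assumption 2.** $d_{\rm TV}(P(\mu,\cdot),P(\mu',\cdot))\le L\|\mu-\mu'\|$ for all $\mu,\mu'$.

**Assumption 3.** The map $T_0(\cdot,z)$ is $L$-Lipschitz for every $z$.

**Assumption 4.** The laws $P(\mu,\cdot)$ have densities with respect to one probability measure, and these densities are $L$-Lipschitz in $\mu$ for the $L^1$ norm.

These are Assumptions 1–4 of [YY]. Let $\mathfrak M_L$ be the class of models satisfying them. Our upper bounds use only the first two, while all our examples satisfy all four. The quantity we determine is

$$\mathcal R_N=\sup_{\text{model}\in\mathfrak M_L}\ \inf_\phi\ \sup_{\text{realization }Q}\Gamma_N(\phi,Q).$$

## 3 Main Results

Put $D(\lambda)=\sum_{k\ge0}\delta(k)(1-\lambda)^k$. The upper bound holds for every discount function.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and $M_n+n/N\le\lambda\le1$. A subsampled equilibrium with parameters $(n,\lambda)$ exists. Each such $\phi$ satisfies, for every realization $Q$,*

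$$\Gamma_N(\phi,Q)\le C\big(\lambda+M_ND(\lambda)\big),$$

*where $C$ depends only on $L$.*

In the lower bounds, $L_0$ is a constant depending only on $\delta$. The first one uses only the two states $s_0,s_1$.

**Theorem 3.2.** *Let $\delta$ be non-exponential.*

*(i) For every large $N$, there is a model in $\mathfrak M_{L_0}$ with two $L_0$-Lipschitz realizations such that every policy has $\bar\Gamma_N\ge cN^{-1/3}$ in at least one of them.*

*(ii) For every positive sequence $\alpha_N\to0$, there is one such model and pair of realizations for which the same conclusion, with $\alpha_N$ in place of $c$, holds for infinitely many $N$.*

Part (ii) shows that allowing model-dependent constants does not improve the exponent.

**Theorem 3.3.** *Let $\delta$ be non-exponential and $L\ge L_0$. Then $\mathcal R_N\ge c\rho_N$ for all large $N$.*

**Corollary 3.4.** *Let $\delta$ be non-exponential and $L\ge L_0$. Then $\mathcal R_N\asymp\rho_N$ in each of the following cases:*

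1. *$\delta$ is summable;*
2. *$S$ is finite or a cube, and $\delta(k)=O(1/k)$, as for hyperbolic discounting;*
3. *$M_n\asymp n^{-1/q}$ for some $q\ge2$, and $\delta(k)=O(k^{-1+1/q})$.*

*For every discount function, $\mathcal R_N=O(\sqrt{M_N})$.*

*Proof.* In the three cases, $D(\rho_N)$ is $O(1)$, $O(\log N)$ and $O(\rho_N^{-1/q})$, respectively. In each case $M_ND(\rho_N)=O(\rho_N)$. Apply Theorem 3.1 with $\lambda=\rho_N$, and Theorem 3.3. For the last claim, take $\lambda=\max\{\rho_N,\sqrt{M_N}\}$ and use $D(\lambda)\le1/\lambda$ and (2.1). ∎

The exclusion of exponential discounting is necessary.

**Proposition 3.5.** *If $\delta(k)=\beta^k$ with $\beta<1$, then $\mathcal R_N=O(M_N)$.*

Finally, we determine the performance of the regularized equilibrium.

**Theorem 3.6.** *Let $\delta(k)=O(k^{-2})$.*

*(i) Under Assumptions 1 and 2, every regularized equilibrium with $0<\lambda\le1$ satisfies $\Gamma_N(\phi_\lambda,Q)\le C(\lambda+M_N/\lambda)$ for every realization $Q$.*

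*(ii) Let $\delta$ also be non-exponential. For every large $N$, there is a model in $\mathfrak M_{L_0}$ with an $L_0$-Lipschitz realization $Q$ such that every regularized equilibrium with $0<\lambda\le1$ satisfies*

$$\bar\Gamma_N(\phi_\lambda,Q)\ge c\min\{1,\lambda+M_N/\lambda\}\ge c\sqrt{M_N}.$$

*If $S$ is finite or a cube, one model serves for all large $N$.*

Both parts use the estimates

$$|F_\lambda-F^{\phi_\lambda}|\le C\lambda,\qquad\Gamma_\infty(\phi_\lambda)\le C\lambda.\tag{3.1}$$

For the first, note that the regularization changes $\delta(k)$ by at most $\lambda k^2\delta(k)\le C\lambda$, that the stopping probabilities sum to at most one, and that the entropy contributes at most $\lambda\sum_k\delta(k)$. The second follows from the first and $t\sigma(-t/\lambda)\le\lambda$.

**Remark 1.** We leave two questions open. If only $L$-Lipschitz realizations are allowed, Theorems 3.1 and 3.2 place the optimal rate for summable non-exponential $\delta$ between $N^{-1/3}$ and $\rho_N$. These agree on finite sets and intervals, but not on higher-dimensional cubes. For non-exponential $\delta$ that decays too slowly for Corollary 3.4, the rate is only known to lie between $\rho_N$ and $\sqrt{M_N}$.

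## 4 Examples

### 4.1 A Relay Model

All three lower bounds use one construction. Fix a non-exponential $\delta$ and an integer $m\ge1$ with

$$\kappa:=\delta(1)\delta(m)-\delta(m+1)\ne0.$$

Then $\delta(m)>0$. A self will choose between about $\delta(m)$ now and a unit prize $m$ periods later. Her predecessor values the difference at about $\kappa$.

Set $p_0=1/4$, $p_1=1/2$ and $p_{m+2}=p_{m+3}=0$. Choose distinct $p_2,\dots,p_{m+1}$ in $(1/2,1)$. Take $0<\eta\le1/100$ such that $p_0,\dots,p_{m+2}$ are at least $10\eta$ apart. For $0\le j\le m+2$, let

$$A_j=\{\mu:|\bar\mu-p_j|\le2\eta\},\qquad J_j=[p_j-3\eta,\,p_j+3\eta].$$

Fix Lipschitz functions $G,\chi_0,\chi_1:\mathbb R\to[0,1]$ such that, on $J_j$, we have $G=p_{j+1}$ and $\chi_i=\mathbf 1_{\{i=j\}}$. Fix a bounded Lipschitz function $R$ that equals $4(p-p_0)/\eta$ on $J_0$, equals $\delta(m)$ on $J_1$, equals $1$ on $J_{m+1}$, and vanishes on the other $J_j$.

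The model has two inputs: a random measure $\Xi$ with $|\bar\Xi-1/2|\le\eta$, and a 1-Lipschitz function $g:\mathcal P\to[-1,1]$. The common noise consists of $\Xi$ and an independent uniform variable $U$ on $[-1,1]$. With $y=\bar\mu+\eta U$, define

$$T_0(\mu,Z)=\chi_0(y)\,\Xi+(1-\chi_0(y))\,\pi_{G(y)},\qquad r(\mu)=R(\bar\mu)+\chi_1(\bar\mu)g(\mu).\tag{4.1}$$

The chain moves from $A_0$ to $\Xi\in A_1$, then through $A_2,\dots,A_{m+1}$, and is absorbed at $[s_0]$.

Assumptions 1 and 3 are clear. The transition depends on $\mu$ only through $y$. The law of $y$ is $1/(2\eta)$-Lipschitz in total variation and is dominated by the uniform law on $[-1,2]$. So Assumptions 2 and 4 hold as well. The constant $L_0$ does not depend on $\Xi$ or $g$.

We use two facts repeatedly. First, $r(\pi_p)$ takes every value in $[-4,4]$ as $p$ ranges over $|p-p_0|\le\eta$. Second, if $Y$ is the empirical measure of $N$ independent points, then $\operatorname{Var}\bar Y\le1/N$. In particular, $Y\in A_j$ with probability $1-O(1/N)$ whenever $|\mathbb E\bar Y-p_j|\le\eta$.

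**Lemma 4.1.** *Let $Q$ be canonical on $A_1\cup\dots\cup A_{m+2}$. Suppose $\bar\Gamma_N(\phi,Q)\le\varepsilon$ with $\varepsilon\ge N^{-1/2}$, and put $h=\phi\,(\kappa+\delta(1)g)$. Then, uniformly,*

$$F^\phi_Q=\delta(m)+O(\varepsilon)\ \text{ on }A_1,\qquad F^\phi_Q=\delta(m+1)+P_Nh+O(\varepsilon)\ \text{ on }A_0.\tag{4.2}$$

*Moreover, $|h|\le2$ and $|\delta(m+1)+h|\le2$. If $\Gamma_\infty(\phi)\le\varepsilon$, then (4.2) holds with $F^\phi$ and $P$ in place of $F^\phi_Q$ and $P_N$.*

*Proof.* On each $A_j$ with $j\ge1$, the function $W_k^N$ is a constant $W_k^{(j)}$, and $W_k^{(m+1)}=0$. Let $b_j=B_N\phi(\pi_{p_j})$. For $2\le j\le m+1$,

$$W_k^{(j-1)}=b_j\,\delta(k+1)R(p_j)+(1-b_j)W_{k+1}^{(j)}+O(1/N).$$

The averaged gap at $\pi_{p_{m+1}}$ gives $1-b_{m+1}=O(\varepsilon)$. Hence $W_k^{(m)}=\delta(k+1)+O(\varepsilon)$.

Suppose that $2\le j\le m$ and $W_k^{(j)}=\delta(k+m+1-j)+O(\varepsilon)$ for all $k$. The reward vanishes on $A_j$, so the averaged gap at $\pi_{p_j}$ gives $b_j\delta(m+1-j)=O(\varepsilon)$. Since $\delta(m+1-j)\ge\delta(m)>0$, we get $b_j=O(\varepsilon)$. By induction, $W_k^{(1)}=\delta(k+m)+O(\varepsilon)$.

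From $A_0$, the next state lies in $A_1$ with probability $1-O(1/N)$. So on $A_0$,

$$F^\phi_Q=P_N\big[\phi\,\delta(1)(\delta(m)+g)+(1-\phi)\delta(m+1)\big]+O(\varepsilon).$$

The bracket equals $\delta(m+1)+h$ and lies in $[-1,2]$. The mean-field proof is the same, without sampling errors. ∎

### 4.2 Two States: Proof of Theorem 3.2

Take $g(\mu)=\bar\mu-1/2$ and $\Xi=\pi_{1/2+X}$, where $|X|\le\eta$. For $\theta\in\{0,1/4\}$, define

$$Q^\theta(x,\mu,Z)=\chi_0(y)\,\pi_{1/2+X+\theta(\ell(x)-\bar\mu)}+(1-\chi_0(y))\,\pi_{G(y)}.$$

Both kernels realize (4.1). Under $Q^0$ the agents forget their states, and under $Q^{1/4}$ they tend to keep them. Each kernel has the form $\pi_q$ with $q$ Lipschitz in $(x,\mu)$. Sending an agent to $s_1$ when a uniform variable falls below $q$ shows that both are Lipschitz realizations.

We use Theorem 7.1 of Chen, Goldstein and Shao (2011): a sum of independent Bernoulli variables, with total variance $s^2$, is within $C/s$ in total variation of the normal variable with the same mean and variance, rounded to the nearest integer.

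Identify $\pi_{1/2+x}$ with $x$, and extend functions on the grid $\{j/N-1/2\}$ to $\mathbb R$ by their value at the nearest grid point. Let $\gamma_v$ be the centered normal density of variance $v$. Start from $\pi_p\in A_0\cap\mathcal P_N$. Given $X=x$, the next number of agents at $s_1$ has mean $N(1/2+x)$ and variance $N(v_\theta-x^2)$, where

$$v_\theta=\tfrac14-\theta^2p(1-p).$$

Note that $v_\theta\in[1/8,1/4]$ and $v_0-v_{1/4}\ge1/100$. For $|f|\le2$, we obtain

$$P_N^\theta f(\pi_p)=\mathbb E\big[(f*\gamma_{(v_\theta-X^2)/N})(X)\big]+O(N^{-1/2}).\tag{4.3}$$

**Step 1: The law of $X$.** Fix a smooth probability density $\zeta$ supported in $[-1,1]$ with $\zeta'(0)\ne0$. Put $\zeta_a(x)=\zeta(x/a)/a$. For part (i), let $X$ have density $\zeta_a$ with $a=N^{-1/3}$, and set $w=1$.

For part (ii) we mix scales. Suppose first that $X$ has a fixed density $\zeta_b$ with $b\le\eta$. The map $x\mapsto x+t\sqrt{(v_\theta-x^2)/N}$ is within $O(|t|N^{-1/2})$ of the identity in $C^1$. It therefore changes $\zeta_b$ by $O_b(|t|N^{-1/2})$ in total variation. Integrating over a standard normal $t$ in (4.3) gives

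$$|P_N^0f-P_N^{1/4}f|(\pi_p)\le C(b)N^{-1/2}.$$

Set $a_0=\eta$ and $w_1=1/2$. For $j\ge1$, choose $N_j>N_{j-1}$ so large that $a_j=(w_j/N_j)^{1/3}$ satisfies

$$a_j\le\frac\eta j,\qquad\alpha_{N_j}N_j^{-1/3}\le\frac{a_j}j,\qquad N_j^{-1/2}\Big(1+\sum_{i<j}C(a_i)\Big)\le\frac{a_j}j.$$

Then put $w_{j+1}=\min\{w_j/2,a_j/j\}$. Let $X$ have density $\sum_{j\ge0}w_j\zeta_{a_j}$, where $w_0=1-\sum_{j\ge1}w_j$. We consider $(N,a,w)=(N_j,a_j,w_j)$. The coarser components contribute $O(a_j/j)$ to $P_N^0f-P_N^{1/4}f$. So do the finer ones, because their total mass is at most $2a_j/j$.

In both parts we have $a\to0$, $N^{-1/2}=o(a)$ and $w/(Na^2)=a$. Suppose the assertion fails. Then, along a subsequence, there are policies $\phi$ whose two averaged gaps are at most some $\varepsilon$ with $N^{-1/2}\le\varepsilon=o(a)$.

**Step 2: The policy is close to a step function.** By Lemma 4.1, $r-F^\phi_{Q^0}=g+O(\varepsilon)$ on $A_1$. For fixed $t\in(0,1]$, the averaged gap at $\nu=\pi_{1/2+at}$ gives

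$$at\,\mathbb E[1-\phi(\hat\nu_N)]\le C\varepsilon.$$

The normal approximation then yields $((1-\phi)*\gamma_{1/(4N)})(at)\to0$. Here changing the variance by $O(a^2/N)$ costs $O(a^2)$ in total variation. Similarly, $(\phi*\gamma_{1/(4N)})(at)\to0$ for $t\in[-1,0)$.

For $v\in[1/8,1/4]$, we have $\gamma_{v/N}\le\sqrt2\,\gamma_{1/(4N)}$. Also $|h-\kappa\phi|(x)\le|x|+1/N$. Hence, for each $t\in[-1,1]\setminus\{0\}$ and uniformly in such $v$,

$$(h*\gamma_{v/N})(at)\longrightarrow\kappa\mathbf 1_{\{t>0\}}.\tag{4.4}$$

**Step 3: The two continuation values differ.** On the component $\zeta_a$, dropping $X^2$ from (4.3) costs $O(a^2)$. The heat equation and two integrations by parts give

$$\begin{aligned}(P_N^0h-P_N^{1/4}h)(\pi_p)&=\frac w{2Na^2}\int_{v_{1/4}}^{v_0}\int_{-1}^1(h*\gamma_{v/N})(at)\,\zeta''(t)\,dt\,dv+o(a)\\&=-\tfrac12(v_0-v_{1/4})\,\kappa\zeta'(0)\,a+o(a),\end{aligned}$$

uniformly in $p$. The last equality uses (4.4) and dominated convergence.

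The function $F^\phi_{Q^0}$ is a constant $f_0$ on $A_0$, with $|f_0|\le2+o(1)$. By Lemma 4.1, there is $\Delta=ca$ such that either $F^\phi_{Q^{1/4}}-f_0\ge2\Delta$ at all $\pi_p\in A_0\cap\mathcal P_N$, or $F^\phi_{Q^{1/4}}-f_0\le-2\Delta$ at all of them.

**Step 4: Conclusion.** Consider the first case; the second is symmetric. Choose $\nu=\pi_p$ with $|p-p_0|\le\eta$ and $r(\nu)=f_0+\Delta$. The two averaged gaps at $\nu$ give

$$\varepsilon\ge\Delta\,\mathbb E[1-\phi(\hat\nu_N)]-CN^{-1/2},\qquad\varepsilon\ge\Delta\,\mathbb E\,\phi(\hat\nu_N)-CN^{-1/2}.$$

Adding these gives $\Delta\le C\varepsilon=o(a)$, a contradiction. ∎

### 4.3 Repeated Resampling: Proof of Theorem 3.3

For finite $S$ we have $\rho_N\asymp N^{-1/3}$, so Theorem 3.2 applies. Assume that $S$ is infinite.

Let $n$ be the largest integer with $n/N\le M_n$. Then $n\to\infty$, $n/N\to0$, and

$$\rho_N\le2(n+1)/N\le4n/N\le4M_n.$$

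Put $K=\lfloor\eta N\rfloor$ and $\tau=\lceil12K/n\rceil$. For large $N$, we have $n\le K/2$ and $\tau\le C/\rho_N$.

The Wright–Fisher chain $\omega^t\in S^K$ draws each generation by sampling $K$ times with replacement from the previous one. Let $e_t$ be the empirical measure of $\omega^t$.

**Lemma 4.2.** *There are an absolute constant $c_1>0$ and a deterministic $\omega^0$ such that*

$$\mathbb P\big(\|e_\tau-e_0\|\ge M_n/8\big)\ge c_1.$$

*Proof.* Choose $\nu$ with $M_n(\nu)\ge M_n/2$, and first sample the coordinates of $\omega^0$ independently from $\nu$. Write $e_\tau=\sum_iw_i[\omega_i^0]$, where the family proportions $w_i$ are independent of $\omega^0$.

Let $\Lambda_t$ count the ancestors of the last generation $t$ steps back. Bonferroni's inequality gives, for $1\le b\le K$,

$$\mathbb E[\Lambda_{t+1}\mid\Lambda_t=b]=K\big(1-(1-1/K)^b\big)\le b-\frac{b(b-1)}{3K}.$$

Thus $u_t=\mathbb E\Lambda_t-1$ satisfies $u_{t+1}\le u_t-u_t^2/(3K)$. It follows that $u_\tau\le3K/\tau\le n/4$.

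Each family proportion is a martingale, and the variances of their increments sum to at most $1/K$ per generation. Hence $\mathbb E\sum_i(w_i-1/K)^2\le\tau/K\le13/n$. By Markov's inequality, with probability at least $1/2$, at most $n$ of the $w_i$ are nonzero and $\sum_i(w_i-1/K)^2\le52/n$.

Condition on such weights, and take a set $J$ of $n$ indices containing their support. With the independent centered variables $\xi_i=[\omega_i^0]-\nu$, we have

$$e_\tau-e_0=\sum_i(w_i-1/K)\xi_i.$$

Apply Jensen's inequality twice: first delete the terms outside $J$, then average over the permutations of $J$. This gives

$$\mathbb E\|e_\tau-e_0\|\ge(1-n/K)M_n(\nu)\ge M_n/4.$$

By Efron–Stein, the conditional variance of $\|e_\tau-e_0\|$ is at most $52/n\le CM_n^2$. Paley–Zygmund now gives the probability bound. Fubini's theorem provides a deterministic $\omega^0$. ∎

Start the chain from this $\omega^0$, and define

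$$\Xi_t=\frac KNe_t+\Big(1-\frac KN\Big)\pi_{1/2}.$$

In (4.1), take $\Xi=\Xi_t$ with $t$ uniform on $\{0,\dots,\tau-1\}$, and include $\omega^t$ in the common noise. Take

$$a=\eta M_n/64,\qquad g(\mu)=\min\{\|\mu-\Xi_0\|,2a\}-a.$$

Then $a\to0$ and $a\ge c\rho_N$. In particular $N^{-1/2}=o(a)$, by (2.1).

Fix distinct points $x_1,\dots,x_K\in S\setminus\{s_0,s_1\}$. Let $\mathcal I$ consist of the states in $A_0\cap\mathcal P_N$ that have one agent at each $x_l$ and all other agents in $\{s_0,s_1\}$. The values of $r$ on $\mathcal I$ form an $O(1/N)$-net of $[-4,4]$.

We define two realizations, both canonical outside $\mathcal I$. On $\mathcal I$, the agents in $\{s_0,s_1\}$ draw their next states from $\pi_{1/2}$. The other agents move as follows:

- under $Q'$, the agent at $x_l$ moves to $\omega_l^t$;
- under $Q''$, that agent draws her next state from $e_t$.

Both kernels average to $\Xi_t$, as required.

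Let $Y_t$ be $(K/N)e_t$ plus mass $1/N$ at each of $N-K$ independent samples from $\pi_{1/2}$. From $\mathcal I$, the next state has the law of $Y_t$ under $Q'$ and the law of $Y_{t+1}$ under $Q''$. The difference therefore telescopes:

$$P_N''h-P_N'h=\frac1\tau\big(\mathbb Eh(Y_\tau)-\mathbb Eh(Y_0)\big)\qquad\text{on }\mathcal I.\tag{4.5}$$

Suppose that, along a subsequence, some policies have both gaps at most $\varepsilon$, with $N^{-1/2}\le\varepsilon=o(\rho_N)$. By Lemma 4.1, the two continuation values on $\mathcal I$ are within $O(\varepsilon)$ of constants $f',f''\in[-2,2]$, whose difference is (4.5). Choose a state of $\mathcal I$ with reward $(f'+f'')/2+O(1/N)$. The policy there gives probability at least $1/2$ to an action that is inferior in one of the realizations. Hence

$$|f''-f'|\le C\varepsilon.\tag{4.6}$$

On $A_1\cap\mathcal P_N$, the advantage of stopping is $g+O(\varepsilon)$. Within this set, therefore, $\phi\to0$ uniformly where $g\le-a/2$, and $\phi\to1$ uniformly where $g=a$.

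Both $Y_0$ and $Y_\tau$ lie in $A_1$ with probability $1-o(1)$, and $\mathbb E\|Y_t-\Xi_t\|\le N^{-1/2}=o(a)$. On the event in Lemma 4.2, $\|\Xi_\tau-\Xi_0\|\ge4a$. Consequently,

$$\mathbb E\phi(Y_0)=o(1),\qquad\mathbb E\phi(Y_\tau)\ge c_1-o(1).$$

Since $|h-\kappa\phi|\le a$, equation (4.5) gives $|f''-f'|\ge c/\tau\ge c\rho_N$. This contradicts (4.6). ∎

### 4.4 A Reward with a Kink: Proof of Theorem 3.6(ii)

Choose $\nu$ with $M_N(\nu)\ge cM_N$. On a finite set or a cube, the uniform law works for all $N$. In (4.1), take

$$\Xi\equiv\mu^*=(1-\eta)\pi_{1/2}+\eta\nu,\qquad g(\mu)=\|\mu-\mu^*\|.$$

Let $Q$ be canonical. It is a mixture of $\mu^*$, $[s_0]$ and $[s_1]$ with Lipschitz weights, so it is a Lipschitz realization.

Let $Y$ be the empirical measure of $N$ samples from $\mu^*$. Then $\mathbb Eg(Y)\le M_N$. For a lower bound, generate each sample by first drawing a label that selects $\nu$ with probability $\eta$. Subtracting the conditional mean given the labels at most doubles the expected norm of $Y-\mu^*$. Now delete the terms not labelled $\nu$, and average over the labels. Jensen's inequality gives $\mathbb Eg(Y)\ge\eta M_N(\nu)/2$. Since $\operatorname{Var}g(Y)\le1/N\le CM_N^2$, Paley–Zygmund yields

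$$\mathbb P\big(g(Y)\ge cM_N\big)\ge c.\tag{4.7}$$

Write $\phi=\phi_\lambda$ and $\varepsilon=\max\{\bar\Gamma_N(\phi,Q),M_N,N^{-1/2}\}$. We may assume that $\varepsilon$ is below a small constant. On $A_0$, the functions $F^\phi_Q$ and $F_\lambda$ are constants $f_N$ and $f_\lambda$. By Lemma 4.1, $|f_N|\le3$.

Put $t=\min\{1,\lambda+|f_N-f_\lambda|\}$, and suppose $f_N\ge f_\lambda$; the other case is symmetric. Choose $p$ with $|p-p_0|\le\eta$ and $r(\pi_p)=f_N-t$. Then $r(\pi_p)\ge f_\lambda-\lambda$. For large $N$, with probability at least $1/3$, a sample from $\pi_p$ lies in $A_0$ and has reward at least $r(\pi_p)$. On this event $\phi\ge\sigma(-1)$. The averaged gap at $\pi_p$ gives $\varepsilon\ge ct-CN^{-1/2}$. Since $\varepsilon$ is small,

$$\lambda+|f_N-f_\lambda|\le C\varepsilon.\tag{4.8}$$

Apply Lemma 4.1 to both the finite and the mean-field chain, using (3.1). We obtain

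$$f_N=\delta(m+1)+\kappa\,\mathbb E\phi(Y)+O(\varepsilon),\qquad f_\lambda=\delta(m+1)+\kappa\,\phi(\mu^*)+O(\lambda).$$

The same lemma shows that $\phi=\sigma(b+g/\lambda)$ on $A_1$, for a constant $b=O(1)$. By (4.7),

$$\mathbb E\phi(Y)-\phi(\mu^*)\ge c\min\{1,M_N/\lambda\}-O(1/N).$$

Together with (4.8), this gives $\min\{1,\lambda+M_N/\lambda\}\le C\varepsilon$. The left side is at least $\sqrt{M_N}$, while $M_N$ and $N^{-1/2}$ are $o(\sqrt{M_N})$. So $\varepsilon=\bar\Gamma_N(\phi,Q)$ for large $N$. ∎

## 5 Proofs

### 5.1 Preliminary Results

Coupling the samples shows that, for Lipschitz $g$,

$$\operatorname{Lip}(B_ng)\le\operatorname{Lip}(g),\qquad|B_ng-g|\le\operatorname{Lip}(g)M_n.$$

The next lemma is the reason for subsampling. It bounds the bias of $B_ng$ by a multiple of $(n/N)M_n$, with no smoothness of $g$ and no identical distribution of the agents.

**Lemma 5.1.** *Let $Y_1,\dots,Y_N$ be independent with laws $Q_1,\dots,Q_N$. Put $Y=\frac1N\sum_i[Y_i]$ and $\nu=\frac1N\sum_iQ_i$. Then $\mathbb E\|Y-\nu\|\le4M_N$. For every $n$ and every Lipschitz $g$,*

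$$|\mathbb E\,B_ng(Y)-B_ng(\nu)|\le2\operatorname{Lip}(g)\,\frac nNM_n.$$

*Proof.* Let $I_1,\dots,I_n$ be independent uniform indices in $\{1,\dots,N\}$, independent of the $Y_i$. Put $D_j=\{I_1,\dots,I_j\}$. We claim that

$$\mathbb E\Big\|\sum_{i\in D_j}([Y_i]-Q_i)\Big\|\le2nM_n,\qquad j\le n.\tag{5.1}$$

Given the indices, draw independent points $\tilde X_l$ with laws $Q_{I_l}$. Unconditionally, these are independent samples from $\nu$. With $\Sigma=\sum_l([\tilde X_l]-\nu)$, the sum

$$\sum_l([\tilde X_l]-Q_{I_l})=\Sigma-\mathbb E[\Sigma\mid I_1,\dots,I_n]$$

has expected norm at most $2nM_n$. Given the indices, its terms are independent and centered, so deleting terms cannot increase the expected norm. Keeping only the first occurrence of each index in $D_j$ proves (5.1).

Take $n=j=N$. Each index lies in $D_N$ with the same probability, which is at least $1/2$. Jensen's inequality over the indices gives the first assertion.

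For the second assertion, construct pairs $(X_j,X_j')$ successively. Write $D=D_{j-1}$. If $I_j\notin D$, set $X_j=X_j'=Y_{I_j}$. If $I_j\in D$, draw the pair afresh from an optimal coupling of

$$\frac1{|D|}\sum_{i\in D}[Y_i]\qquad\text{and}\qquad\frac1{|D|}\sum_{i\in D}Q_i.$$

Such couplings can be selected measurably; see Villani (2009, Corollary 5.22).

Given all the $Y_i$ and the previous steps, $X_j$ has law $Y$. Given only the previous indices and pairs, the variables $Y_i$ with $i\notin D$ still have laws $Q_i$, so $X_j'$ has law $\nu$. Thus $(X_j)$ is a conditionally independent sample from $Y$, and $(X_j')$ is an independent sample from $\nu$. By (5.1),

$$\mathbb E\,\mathsf d(X_j,X_j')=\frac1N\mathbb E\Big\|\sum_{i\in D_{j-1}}([Y_i]-Q_i)\Big\|\le\frac{2nM_n}N.$$

Averaging over $j$ bounds the expected distance between the two empirical measures. ∎

**Lemma 5.2.** *Under Assumptions 1 and 2, every policy satisfies $|W_k|\le L\delta(k)$ and $\operatorname{Lip}(W_k)\le2L^2\delta(k)$. If $\inf\phi>0$ or $\delta(k)\to0$, then on $\mathcal P_N$,*

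$$F^\phi_Q(\mu)-F^\phi(\mu)=\sum_{k\ge0}\mathbb E_Q^\mu\big[\Pi_k\,(P_N-P)V_{k+1}(\mu_k)\big],\tag{5.2}$$

*where the expectation is for the $N$-agent chain.*

*Proof.* The stopping probabilities sum to at most one, so $|V_k|,|W_k|\le L\delta(k)$. Assumption 2 and $W_k=PV_{k+1}$ give the Lipschitz bound. Next, iterate the identity

$$W_k^N-W_k=P_N\big[(1-\phi)(W_{k+1}^N-W_{k+1})\big]+(P_N-P)V_{k+1}.$$

The remainder after $k$ steps is at most $2L\delta(k)\,\mathbb E_Q^\mu\Pi_k$, which tends to zero. ∎

We will also use the immediate bound

$$\Gamma_N(\phi,Q)\le\Gamma_\infty(\phi)+\sup_{\mathcal P_N}|F^\phi_Q-F^\phi|.\tag{5.3}$$

### 5.2 Subsampled Equilibria: Proof of Theorem 3.1

In this subsection, constants depend only on $L$.

**Step 1: Existence.** The set $\mathcal K=\{F:|F|\le L,\ \operatorname{Lip}(F)\le2L^2\}$ is compact and convex in $C(\mathcal P)$. For $F\in\mathcal K$, put

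$$\phi_F=\lambda+(1-\lambda)\,\sigma\big(B_n(r-F)/\lambda\big).$$

By Lemma 5.2, the map $F\mapsto F^{\phi_F}$ preserves $\mathcal K$. Each term of the series (2.2) is continuous in $F$ for the uniform norm, and the $j$th term is bounded by $L(1-\lambda)^{j-1}$. So the map is continuous, and Schauder's theorem gives a fixed point.

**Step 2: The mean-field gap.** Let $\phi$ be any subsampled equilibrium, and put $\tilde g=B_n(r-F^\phi)$. Then $\tilde g$ is $C$-Lipschitz and differs from $r-F^\phi$ by at most $CM_n\le C\lambda$. Using $t\sigma(-t/\lambda)\le\lambda$, we get $\Gamma_\infty(\phi)\le C\lambda$.

**Step 3: A relative error bound for stopping probabilities.** Fix $\mu\in\mathcal P_N$ and a value $z$ of the common noise. Let $Y$ be the next empirical measure and $\nu=T_0(\mu,z)$. By Definition 2.1, Lemma 5.1 applies to this pair. Put

$$u=\tilde g(\nu)/\lambda,\qquad\Delta=\big(\tilde g(Y)-\tilde g(\nu)\big)/\lambda.$$

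The lemma gives

$$|\mathbb E\Delta|\le C\,\frac nN\,\frac{M_n}\lambda\le C\lambda.$$

By the bounded differences inequality, $\Delta-\mathbb E\Delta$ is sub-Gaussian with variance proxy at most

$$\frac C{N\lambda^2}\le\frac C{NM_n^2}\le C\frac nN\le C\lambda.$$

Hence $\mathbb E|\Delta|\le C$ and $\mathbb E[\Delta^2e^{|\Delta|}]\le C\lambda$.

The logistic function satisfies $|\sigma'|,|\sigma''|\le\sigma$ and $e^{-|t|}\le\sigma(u+t)/\sigma(u)\le e^{|t|}$. Taylor's formula and Jensen's inequality therefore give

$$|\mathbb E\sigma(u+\Delta)-\sigma(u)|\le C\lambda\,\sigma(u),\qquad\mathbb E\sigma(u+\Delta)\ge c\,\sigma(u).$$

It follows that

$$|\mathbb E\phi(Y)-\phi(\nu)|\le C\lambda\,\mathbb E\phi(Y).\tag{5.4}$$

**Step 4: Summation over time.** Write $V_k=W_k+\phi U_k$, where $U_k=\delta(k)r-W_k$. Both $W_k$ and $U_k$ have size and Lipschitz constant at most $C\delta(k)$. We have

$$V_k(Y)-V_k(\nu)=[W_k(Y)-W_k(\nu)]+\phi(Y)[U_k(Y)-U_k(\nu)]+U_k(\nu)[\phi(Y)-\phi(\nu)].$$

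Use Lemma 5.1 for the first two terms and (5.4) for the third. Integrating over $z$ gives

$$|(P_N-P)V_k|\le C\delta(k)M_N+C\lambda\,P_N\phi.$$

Insert this in (5.2). Since $\Pi_k\le(1-\lambda)^k$ and $\sum_k\Pi_k\phi(\mu_{k+1})\le1$, we obtain

$$|F^\phi_Q-F^\phi|\le C\big(M_ND(\lambda)+\lambda\big).$$

Step 2 and (5.3) complete the proof. ∎

### 5.3 Proofs of Proposition 3.5 and Theorem 3.6(i)

*Proof of Proposition 3.5.* Let $V$ be the bounded solution of $V=\max\{r,\beta PV\}$, given by the contraction principle. It is $C$-Lipschitz by Assumptions 1 and 2. The policy $\phi=\mathbf 1_{\{r\ge\beta PV\}}$ has $V_k=\beta^kV$ and $\Gamma_\infty(\phi)=0$. Lemma 5.1 gives $|(P_N-P)V_k|\le C\beta^kM_N$. Apply (5.2) and (5.3). ∎

*Proof of Theorem 3.6(i).* The function $F_\lambda$ is $P$ applied to a function bounded by $C$, so it is $C$-Lipschitz. Therefore $\phi_\lambda$ is $C/\lambda$-Lipschitz. By Lemma 5.2, the corresponding $V_k$ is $C\delta(k)/\lambda$-Lipschitz. Lemma 5.1 then gives

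$$|(P_N-P)V_k|\le C\delta(k)M_N/\lambda.$$

Since $\delta$ is summable, (5.2), (5.3) and (3.1) give the result. ∎
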